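\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{condS}{Condition (S)}
\newtheorem*{condX}{Condition (X)}

\begin{document}

\title{Integrated Parameter Estimation Across the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the integrated parameter $\Theta=\int_0^1\theta_t^*dt$ of a Gaussian time-varying MA(1) whose deterministic coefficient crosses the unit circle once, transversally. The local spectrum does not reveal the direction of the crossing, and every local parametric estimator with bounded local estimates and vanishing block length is inconsistent on this class. We show that $\Theta$ can nevertheless be estimated, with a central limit theorem at rate $n^{1/2}$, when the parameter has known H\"older regularity $s>1$. We also prove a lower bound with an exact constant. For any $\varepsilon$ between $n^{-1/2}\log n$ and $1/10$, the minimax probability of an error larger than $\varepsilon$ is asymptotic to
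\[
\frac{2}{\pi}\Big(\frac{2s}{s-1}\,\frac{\log\log n}{\log n}\Big)^{1/2}.
\]
For Lipschitz paths no estimator is uniformly consistent. Finally, we give two one-parameter families with identical local spectra, one estimable at an exponential rate and the other at rate $(n\log n)^{1/2}$ and no faster.
\end{abstract}

\textbf{Keywords}: integrated parameter; local stationarity; minimax lower bound; noninvertible moving average; unit root

\section{Introduction}

Noninvertible moving averages appear in economics, geophysics and signal processing. Gaussian data are usually regarded as silent about invertibility, because the stationary MA(1) with coefficient $\beta$ and innovation variance $\kappa$ has the same law as its \emph{mirror}, the MA(1) with parameter $(1/\beta,\kappa\beta^2)$. Identification is therefore sought in non-Gaussian innovations, see Lii and Rosenblatt (1982), Gospodinov and Ng (2015) or Gouri\'eroux et al.\ (2020). The boundary case of a constant root on or near the unit circle is studied in Davis and Dunsmuir (1996) and Davis and Song (2011).

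\smallskip
When the parameter $\theta_t^*=(\beta_t,\kappa_t)$ moves over time, a natural target is
\begin{equation}\label{target}
\Theta:=\int_0^1\theta_t^*\,dt .
\end{equation}
Potiron and Mykland (2020) estimate it with the \emph{local parametric estimator} (LPE), a weighted average of parametric estimates computed on short blocks. Their Theorem 8 is a central limit theorem at rate $n^{1/2}$ for the Gaussian time-varying MA(1).\footnote{Theorem and section numbers refer to arXiv:1603.05700.} The model is written for real $\beta_t$, but the asymptotic variance $\int(1-\beta_t^2)dt$ is that of the invertible case. Mies (2023) obtains the same rate for a large class of locally stationary series, in the sense going back to Dahlhaus (1997), provided that the local parameter is a smooth function of local moments. If a Gaussian MA(1) may leave the invertible region, its parameter is not a function of the local law at all.

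\smallskip
In this paper, we determine how far the theory extends when $\beta_t$ is deterministic and crosses the value $1$ once, transversally, at an unknown time and in an unknown direction. The findings are as follows.
{\renewcommand\labelitemi{}
\begin{itemize}
\item \emph{failure of local methods}: an LPE with bounded local estimates and vanishing block length cannot separate a path from its mirror. No method can, if every $h_n$th observation is deleted and $h_n=o(n^{1/2})$ (Theorem \ref{thlocal}).
\item \emph{central limit theorem}: for known H\"older regularity $s>1$, the full sample reveals the direction of the crossing, and $\Theta$ is estimable at rate $n^{1/2}$ (Theorem \ref{thclt}).
\item \emph{exact lower bound}: the minimax probability of a gross error is asymptotic to
\begin{equation}\label{rho}
\rho_n:=\frac{2}{\pi}\Big(\frac{2s}{s-1}\,\frac{\log\log n}{\log n}\Big)^{1/2},
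\end{equation}
and our estimator attains it. For $s=1$ this probability stays away from $0$ (Theorem \ref{thlower}).
\item \emph{rates are not local}: two one-parameter families with the same local spectra have an exponential rate and the rate $(n\log n)^{1/2}$, respectively (Theorem \ref{thex}).
\end{itemize}}

Informally, the reason is the following. When $\beta_t$ leaves the invertible region at time $\tau$, an alternating Gaussian window of about $n^{1/2}$ observations, centered at $\tau$, almost annihilates the data. When $\beta_t$ enters the invertible region, it does not. We therefore slide the window and look for a zero near $\tau$. Zeros also occur by chance, so $\tau$ must be located more precisely than the width of the window. Smoothness above $1$ improves on that width by a factor of order $(\log n)^{1/2}$, and (\ref{rho}) is the probability that a chance zero falls in the remaining interval.

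\smallskip
Several ingredients come from elsewhere. Hallin (1984) describes all moving average representations of a known nonstationary covariance function. A localized null vector that exists for only one sign of a crossing is familiar in physics (Jackiw and Rebbi (1976), Witten (1981)) and in the theory of twisted Toeplitz matrices (Trefethen and Chapman (2004)). Our lower bound uses the integral geometry behind the Kac--Rice formula (Edelman and Kostlan (1995)). The blockwise analysis uses the sine basis, as in Gloter and Jacod (2001). To our knowledge, the problem of recovering the direction of the crossing from one Gaussian sample with an unknown parameter path has not been treated before.

\smallskip
Section 2 defines the model and the estimator. Section 3 states the limit theory and the lower bounds. Section 4 contains the example and a discussion, and Section 5 concludes. All proofs are in the Appendix.

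\section{The model}

\subsection{Data-generating mechanism}
Let $t_i:=(i-1)/n$ and let $\lambda_0,\dots,\lambda_n$ be independent standard normal variables. As in Section 4.5 of Potiron and Mykland (2020), with horizon one and null mean, we observe
\begin{equation}\label{model}
R_{i}=\sqrt{\kappa_{t_i}}\,\big(\lambda_i+\beta_{t_i}\lambda_{i-1}\big),\qquad i=1,\dots,n.
\end{equation}
We take $\beta_t>0$. The case $\beta_t<0$ reduces to it on multiplying $R_i$ by $(-1)^i$. We use the coordinates
\[
f(t):=\log\beta_t,\qquad g(t):=\log(\kappa_t\beta_t),
\]
in which the unit circle is $f=0$ and the mirror of $(f,g)$ is $(-f,g)$. With $X_i:=(-1)^iR_i$ and $\xi_i:=(-1)^i\lambda_i$, the model reads
\begin{equation}\label{modelX}
X_i=p_i\xi_i-q_i\xi_{i-1},\qquad p:=e^{(g-f)/2},\quad q:=e^{(g+f)/2},
\end{equation}
where $p_i=p(t_i)$ and $q_i=q(t_i)$. We fix $s\ge1$ and $L>1$, and let $k_s$ be the largest integer strictly smaller than $s$.

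\begin{condS}
The functions $f$ and $g$ are deterministic. Their derivatives of orders $0,\dots,k_s$ are bounded by $L$, and those of order $k_s$ are H\"older continuous with exponent $s-k_s$ and constant $L$.
\end{condS}

\begin{condX}
There are $\tau\in[1/4,3/4]$ and $\omega\in\{-1,1\}$ such that $\omega f(t)/(t-\tau)\ge 1/L$ for all $t\ne\tau$.
\end{condX}

We write $\CC(s,L)$ for the set of paths satisfying both conditions. It is stable under mirroring. The crossing is \emph{outward} if $\omega=1$ and \emph{inward} if $\omega=-1$. The case $s=1$ is that of Lipschitz paths.

\subsection{Asymptotics}
We let $n\to\infty$ with $s$ and $L$ fixed, and put
\[
\delta:=n^{-1/2},\qquad r:=n^{-1/(2s)},\qquad \ell:=\exp\big(\sqrt{\log n}\big),\qquad r_0:=\ell^4\delta .
\]
The factor $\ell$ grows faster than any power of $\log n$ and slower than any positive power of $n$. When $s>1$ we also put
\[
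\Lambda:=\log(r/r_0)\sim\frac{s-1}{2s}\log n,\qquad \eta:=\Big(\frac{\log\Lambda}{\Lambda}\Big)^{1/2},
\]
so that $\rho_n\sim2\eta/\pi$.

\subsection{Estimation}\label{secest}
Let $s>1$. The estimator is defined for large $n$ in four steps, with ties broken in any measurable way.

\smallskip
\emph{Local fits.} Let $h:=\lfloor\ell\sqrt n\rfloor$, $\Delta:=(h+1)/n$ and $B_n:=\lfloor1/\Delta\rfloor$. For $j\le B_n$, the $j$th block consists of the indices $(j-1)(h+1)+i$, $1\le i\le h$. Its midpoint in time is $u_j:=(j-\frac12)\Delta-\frac1n$. One observation is skipped between blocks, so the blocks are independent. The constant-parameter likelihood of a block depends only on $\phi=|f|$ and $g$. We maximize it over $[\delta,L+1]\times\R$, truncate the second coordinate to $[-L-1,L+1]$, and call the result $(\widehat\phi_j,\widehat g_j)$.

\smallskip
\emph{Time of the crossing.} Let $\widetilde\tau$ be the midpoint $u_j\in[1/5,4/5]$ with the smallest $\widehat\phi_j$. Let $u_{j_*}$ be the midpoint nearest to $\widetilde\tau+n^{-1/4}$, and set $\widehat\gamma:=\widehat\phi_{j_*}/(u_{j_*}-\widetilde\tau)$. Fix an even smooth function $\KK$, supported in $\{1\le|x|\le2\}$, with $\int\KK=1$ and $\int x^k\KK(x)dx=0$ for $1\le k\le k_s$. Define
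\begin{gather}
W(x):=\frac1\Lambda\int_{r_0}^r\KK(x/\varrho)\,\frac{d\varrho}{\varrho^2},\label{W}\\
\widehat\tau:=\widetilde\tau-\frac{\Delta}{\widehat\gamma}\sum_{j=1}^{B_n}W(u_j-\widetilde\tau)\sign(u_j-\widetilde\tau)\,\widehat\phi_j.\label{tauhat}
\end{gather}

\emph{Direction of the crossing.} Using all observations, including the skipped ones, let
\begin{equation}\label{G}
G(t,\gamma):=\sum_{i=1}^nX_i\exp\big(-\gamma n(t_i-t)^2/2\big).
\end{equation}
We set $\widehat\omega_n:=1$ if $G(t,\widehat\gamma)=0$ for some $t$ with $|t-\widehat\tau|\le\eta(\widehat\gamma n)^{-1/2}$, and $\widehat\omega_n:=-1$ otherwise.

\smallskip
\emph{Aggregation.} If $|u_j-\widetilde\tau|\ge r_0$, let
\[
\widehat f_j:=\widehat\omega_n\sign(u_j-\widetilde\tau)\,\widehat\phi_j,\qquad
\widehat\Theta_{j,n}:=\big(e^{\widehat f_j},\,e^{\widehat g_j-\widehat f_j}\big).
\]
For the other blocks let $\widehat\Theta_{j,n}:=\widehat\Theta_{j_*,n}$. With $\Delta_j:=\Delta$ for $j<B_n$ and $\Delta_{B_n}:=1-(B_n-1)\Delta$, the estimator is
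\begin{equation}\label{est}
\widehat\Theta_n:=\sum_{j=1}^{B_n}\widehat\Theta_{j,n}\Delta_j .
\end{equation}
It is not an LPE, because the branch used on each block is chosen from data outside that block.

\section{The central limit theorem and the lower bounds}

\subsection{Local methods}
By a \emph{bounded LPE} we mean any estimator of the following form. The sample is cut into consecutive blocks of at most $h_n=o(n)$ observations. On each block one computes a statistic of that block alone, with values in a bounded set not depending on $n$ or on the block. These statistics are averaged with weights equal to the block lengths.

\begin{theorem}[Failure of local methods]\label{thlocal}
Let $s\ge1$ and $\theta^*\in\CC(s,L)$. Let $\theta^\circ$ be the mirror path and $\Theta^\circ$ its integral.

(i) Let $I_n$ be either $\{i:|t_i-\tau|\ge K_n\delta\}$ with $K_n\to\infty$, or the set of indices not divisible by $h_n$, with $h_n=o(n^{1/2})$. Then the total variation distance between the laws of $(R_i)_{i\in I_n}$ under $\theta^*$ and $\theta^\circ$ tends to $0$.

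(ii) If $\Theta\ne\Theta^\circ$, no bounded LPE is consistent under both $\theta^*$ and $\theta^\circ$.
\end{theorem}

\subsection{Central limit theorem}
For $\theta=(\beta,\kappa)$ we define
\[
V_\theta:=\begin{pmatrix}1-\beta^2&0\\0&2\kappa^2\end{pmatrix}\quad\text{if }\beta\le1,
\]
\[
V_\theta:=\begin{pmatrix}\beta^2(\beta^2-1)&-2\beta\kappa(\beta^2-1)\\-2\beta\kappa(\beta^2-1)&\kappa^2(4\beta^2-2)\end{pmatrix}\quad\text{if }\beta\ge1.
\]

\begin{theorem}[Central limit theorem across the unit circle]\label{thclt}
Let $s>1$. For every $\theta^*\in\CC(s,L)$, in law as $n\to\infty$,
\[
n^{1/2}\big(\widehat\Theta_n-\Theta\big)\rightarrow\mathcal N\Big(0,\int_0^1V_{\theta_t^*}\,dt\Big).
\]
Moreover, uniformly over $\CC(s,L)$, both $\PP(\widehat\omega_n\ne\omega)$ and $\PP(|\widehat\Theta_n-\Theta|>n^{-1/2}\log n)$ are at most $(1+o(1))\rho_n$.
\end{theorem}

\subsection{Lower bound}
The probability $\rho_n$ decays very slowly. The main result is that it cannot be improved, even by a constant factor. The infima below run over all estimators.

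\begin{theorem}[Exact minimax error probability]\label{thlower}
(i) Let $s>1$ and $n^{-1/2}\log n\le\varepsilon_n\le1/10$. Then
\[
\inf_{\overline\Theta_n}\sup_{\CC(s,L)}\PP\big(|\overline\Theta_n-\Theta|>\varepsilon_n\big)\sim\rho_n,
\qquad
\inf_{\overline\omega_n}\sup_{\CC(s,L)}\PP\big(\overline\omega_n\ne\omega\big)\sim\rho_n .
\]
(ii) For $s=1$ and $\varepsilon_n=1/10$, both minimax probabilities have a positive lower limit.
\end{theorem}

\begin{remark}[Risk]
The constant in (\ref{rho}) does not depend on $L$. Since $\widehat\Theta_n$ and $\Theta$ are bounded, Theorems \ref{thclt} and \ref{thlower} show that for $s>1$ the minimax mean squared error is of exact order $(\log\log n/\log n)^{1/2}$, although the central limit theorem holds at rate $n^{1/2}$.
\end{remark}

\begin{remark}[Regularity]
Deterministic Lipschitz paths satisfy Condition (P1) of Potiron and Mykland (2020), and their Condition (P2) when $h_n=o(n^{1/2})$. By Theorem \ref{thlower}(ii), those conditions do not suffice for uniformly consistent estimation across the unit circle, even when the crossing is known to be transversal. Any larger H\"older exponent suffices.
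\end{remark}

\section{Example}

\subsection{Two families with the same local spectra}
For $\vartheta\in[1/4,3/4]$, consider the outward family $\beta_t=e^{t-\vartheta}$ and the inward family $\beta_t=e^{\vartheta-t}$, both with $\kappa_t=1/\beta_t$. They are mirrors of each other, so their local spectra agree for every $t$ and $\vartheta$. In each family $\Theta$ is a bi-Lipschitz function of $\vartheta$, and the rates for $\Theta$ and $\vartheta$ coincide.

\begin{theorem}[Exponential rate]\label{thex}
Fix $\vartheta\in[1/4,3/4]$ and let $d:=\min(\vartheta,1-\vartheta)$.

(i) In the outward family there is an estimator, not depending on $\vartheta$, such that $\widehat\vartheta_n-\vartheta=O_p(e^{-nd^2/2})$. If $|\vartheta_n-\vartheta|\le n^{-2}e^{-nd^2/2}$, the total variation distance between the laws under $\vartheta_n$ and $\vartheta$ tends to $0$.

(ii) In the inward family there is an estimator with error $O_p((n\log n)^{-1/2})$. If $\vartheta_n-\vartheta=o((n\log n)^{-1/2})$, the total variation distance tends to $0$.
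\end{theorem}

\subsection{Discussion}
\subsubsection{Efficiency}
Section 4.7.1 of Potiron and Mykland (2020) suggests that efficiency of the parametric estimator should pass to the LPE. Theorems \ref{thlocal}, \ref{thclt} and \ref{thex} show that no such principle holds across the unit circle, where the constant-parameter models determine neither what can be estimated nor at which rate. They do not contradict the suggestion inside the invertible region. We do not claim that $\int V_{\theta_t^*}dt$ is an efficiency bound.

\subsubsection{Scope}
The estimator uses $s$ and $L$, and it assumes that exactly one crossing occurs. Its tuning sequences are chosen for the proofs and are meaningful only for very large $n$. Adaptation to $s$, several crossings and random parameter paths are not treated.

\section{Conclusion}
A smooth transversal passage through the unit circle allows a Gaussian moving average to reveal on which side it is invertible. For H\"older regularity $s>1$, this gives a central limit theorem for the integrated parameter on a class where bounded local parametric estimators are inconsistent. Every estimator still makes a gross error with worst-case probability at least $(1+o(1))\rho_n$. This bound is attained, and uniform consistency is lost at $s=1$.

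\newpage
\section*{APPENDIX}
\section{Proofs}

\subsection{Preliminaries}
Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on $s$, $L$ and the fixed auxiliary functions, and all bounds are uniform over $\CC(s,L)$. Conditions (S) and (X) give $|t-\tau|/L\le|f(t)|\le L|t-\tau|$.

\smallskip
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $Y=O_*(x)$ if for every $k$ there is $C_k$ such that $\PP(|Y|>x(\log n)^{C_k})=O(n^{-k})$. Such bounds can be used simultaneously for polynomially many variables. A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_{L^m}\le Cm\|Y\|_{L^2}$ for $m\ge2$ (Janson (1997), Chapter 5). Markov's inequality with $m=\log n$ then gives $Y=O_*(\|Y\|_{L^2})$.

\smallskip
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For $V$ symmetric and $\Sigma$ positive definite, let $\|V\|_\Sigma:=\|\Sigma^{-1/2}V\Sigma^{-1/2}\|_F$. This norm decreases when $\Sigma$ increases in the order $\succeq$ of quadratic forms, and
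\begin{equation}\label{normbound}
\|V\|_\Sigma^2\le\|V\|^2\tr(\Sigma^{-2}).
\end{equation}
If $\|V\|_\Sigma\to0$, the Kullback--Leibler divergence between $\mathcal N(0,\Sigma+V)$ and $\mathcal N(0,\Sigma)$ tends to $0$, and hence so does their total variation distance.

\begin{lemma}[Covariance]\label{lemcov}
Let $\Gamma$ be the covariance matrix of $X$. For $z\in\R^n$, with $z_0=z_{n+1}=0$,
\[
z^\top\Gamma z=\sum_{i=1}^{n+1}w_i(z_i-z_{i-1})^2+\sum_{i=1}^nU_iz_i^2,
\]
where $w_i=e^{g(t_i)}+O(n^{-1})$ and $U_i=(q_i-p_i)^2+O(n^{-1})$. Moreover $(q-p)^2=e^g(2\cosh f-2)$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ is tridiagonal, with $\Gamma_{ii}=p_i^2+q_i^2$ and $\Gamma_{i-1,i}=-q_ip_{i-1}$. Take $w_i=q_ip_{i-1}$ for $2\le i\le n$, $w_1=p_1q_1$, $w_{n+1}=p_nq_n$ and $U_i=\Gamma_{ii}-w_i-w_{i+1}$. The expansions hold because $p$ and $q$ are Lipschitz and $pq=e^g$.
\end{proof}

We use the following elementary integrals, in which $a=2\cosh\phi-2$ and $\phi>0$:
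\begin{equation}\label{integrals}
\begin{split}
\frac1\pi\int_0^\pi\frac{dx}{a+2-2\cos x}&=\frac1{2\sinh\phi},\\
\frac1\pi\int_0^\pi\frac{dx}{(a+2-2\cos x)^2}&=\frac{\cosh\phi}{4\sinh^3\phi}\le\frac{1+a/2}{4a^{3/2}}.
\end{split}
\end{equation}

\begin{lemma}[Traces]\label{lemtrace}
Let $x_i=(t_i-\tau)/\delta$ and $1\le K\le\sqrt n$. Define the matrix $\HH_K$ by
\[
z^\top\HH_Kz=\sum_{i=2}^n(z_i-z_{i-1})^2+\delta^2\sum_{i=1}^n(K^2+x_i^2)z_i^2 .
\]
(i) We have $\delta^4\tr(\HH_K^{-2})\le CK^{-2}$.

\noindent(ii) Let $\delta\le r'\le1$ and $|y|\le1$. If $V$ is diagonal and
\[
|V_{ii}|\le2|y|\delta\sinh\big(\delta(|x_i|+1)\big)\mathbf 1\{|x_i|\le r'/\delta\},
\]
then $\|V\|_{\HH_1}^2\le y^2\big(2\log(r'/\delta)+C\big)$.
\end{lemma}

\begin{proof}
We use Neumann bracketing. For $k\ge0$, form the two groups of indices $\{i:x_i\in[k,k+1)\}$ and $\{i:x_i\in[-k-1,-k)\}$. A group has $m\le\sqrt n+1$ elements. Delete the terms $(z_i-z_{i-1})^2$ linking different groups, and replace $x_i^2$ by $k^2$. This decreases $\HH_K$ to a block diagonal matrix. The block of a group has eigenvalues $a+2-2\cos(\pi j/m)$, $0\le j<m$, where $a=\delta^2(K^2+k^2)\le2$. Separate $j=0$ and compare the other terms with the second integral in (\ref{integrals}). Then $\delta^4$ times the trace of the inverse square of the block is at most
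\[
\frac1{(K^2+k^2)^2}+\frac{(1+\delta)(1+a/2)}{4(K^2+k^2)^{3/2}} .
\]
Summing over the groups proves (i).

For (ii), only groups with $k\le r'/\delta$ contribute. On such a group,
\[
|V_{ii}|\le2|y|\delta^2(k+2)\big(1+C\delta(k+2)\big).
\]
By (\ref{normbound}), its contribution is at most $y^2\{(k+1)^{-1}+C(k+1)^{-2}+C\delta\}$. There are at most two groups for each $k$, and (ii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thlocal} (Failure of local methods)}
Let $\Gamma^\circ$ be the covariance matrix under $\theta^\circ$. The leading terms in Lemma \ref{lemcov} are even in $f$, so $\|\Gamma-\Gamma^\circ\|\le C\delta^2$. Take $K=\min(K_n,\sqrt n)$ in the first case and $K=\sqrt n/h_n$ in the second. For $z$ supported in $I_n$ and $x_i=(t_i-\tau)/\delta$,
\[
Q(z):=\sum_{i=1}^{n+1}(z_i-z_{i-1})^2+\delta^2\sum_{i=1}^nx_i^2z_i^2\ge K^2\delta^2|z|^2 .
\]
In the first case this comes from the second sum. In the second case the first sum is at least $4\sin^2(\pi/(2h_n))|z|^2\ge h_n^{-2}|z|^2$.

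By Lemma \ref{lemcov}, and since $K\to\infty$,
\[
z^\top\Gamma z\ge cQ(z)-C\delta^2|z|^2\ge c'\,z^\top\HH_Kz
\]
for such $z$, with a constant $c'>0$. Restrict all matrices to $I_n$. By eigenvalue interlacing, restriction does not increase $\tr(\HH_K^{-2})$. Hence (\ref{normbound}) and Lemma \ref{lemtrace}(i) give $\|\Gamma^\circ_{I_n}-\Gamma_{I_n}\|_{\Gamma_{I_n}}\le C/K\to0$. This proves (i).

For (ii), take $K_n=n^{1/4}$. The blocks not contained in $I_n$ have total length $o(1)$. A bounded LPE is therefore within $o(1)$ of a function of $(R_i)_{i\in I_n}$. By (i), it cannot converge in probability to different constants under $\theta^*$ and $\theta^\circ$. \qed

\subsection{Proof of Theorem \ref{thclt} (Central limit theorem)}
Here $s>1$. We put
\[
\sigma:=\min(s,2),\quad\alpha:=\frac{\sigma-1}{10},\quad F:=\omega f,\quad\gamma:=F'(\tau)\in[1/L,L],\quad\phi_j:=|f(u_j)|.
\]
Block $j$ is called \emph{regular} if $|u_j-\tau|\ge\ell^3\delta$.

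\begin{lemma}[Local fits]\label{lemblock}
On each regular block there are centered quadratic forms $Z_j,Z_j'$ in the observations of that block such that
\[
\widehat\phi_j-\phi_j=Z_j+O_*(h^{-1}),\qquad \widehat g_j-g(u_j)=Z_j'-Z_j+O_*(h^{-1}),
\]
and, uniformly in $j$,
\begin{gather*}
h\var Z_j=(e^{2\phi_j}-1)\big(1+O(\ell^{-2})\big),\\
h\var Z_j'=2+o(1),\qquad h\cov(Z_j,Z_j')=o(1).
\end{gather*}
\end{lemma}

\begin{proof}
We drop the index $j$ and put $v_0=e^{g(u_j)}$ and $a_0=2\cosh\phi-2\asymp\phi^2$. For $1\le k\le h$, let $Y_k$ be the coordinate of the block along $e_k(i)=(2/(h+1))^{1/2}\sin(\pi ki/(h+1))$, and let $d_k=2-2\cos(\pi k/(h+1))$. In the constant-parameter model, the $Y_k$ are independent with variances $v(a+d_k)$, where $v=e^g$ and $a=2\cosh f-2$. Define
\[
\chi_k:=\frac{Y_k^2}{v_0(a_0+d_k)} .
\]

\emph{Step 1: moments.} On the block, Lemma \ref{lemcov} gives $w_i=v_0+O(\Delta)$ and $U_i=v_0a_0+O(\phi\Delta+\Delta^2)$. Regularity gives $\Delta/\phi\le C\ell^{-2}$. Hence the covariance matrix of the block lies between $1-C\ell^{-2}$ and $1+C\ell^{-2}$ times the constant-parameter one. For every $b\in\R^h$ it follows that
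\begin{equation}\label{varchi}
\var\sum_kb_k\chi_k=2|b|^2\big(1+O(\ell^{-2})\big).
\end{equation}
The means need more care. On the block, $e^g$ differs from its tangent at $u_j$ by $O(\Delta^\sigma)$, and $(q-p)^2$ differs from its tangent by $O(\phi\Delta^\sigma+\Delta^2)$. The weights $e_k(i)^2$ are symmetric under $i\mapsto h+1-i$ and sum to $1$. The weights $(e_k(i)-e_k(i-1))^2$ are symmetric under $i\mapsto h+2-i$ and sum to $d_k$. The linear terms therefore cancel in Lemma \ref{lemcov}, up to $O(n^{-1})=O(\Delta^2)$, and
\[
|\E Y_k^2-v_0(a_0+d_k)|\le C(\Delta^\sigma d_k+\phi\Delta^\sigma+\Delta^2).
\]
Since $\sum_k(a_0+d_k)^{-1}\le Ch/\phi$ and $\phi\ge\ell^3\delta/L$, we obtain
\begin{equation}\label{meanchi}
\sum_k|\E\chi_k-1|\le C(h\Delta^\sigma+h\Delta^2/\phi)\le C .
\end{equation}
In particular $\|\sum_kb_k(\chi_k-1)\|_{L^m}\le Cm|b|$.

\smallskip
\emph{Step 2: the likelihood equation.} Let $a$ range over the image of $[\delta,L+1]$ under $x\mapsto2\cosh x-2$. Put $N(a)=h\sqrt a\ge c\ell$, $z_k(a)=(a+d_k)^{-1}$, $\bar z=h^{-1}\sum z_k$ and $S=\sum(z_k-\bar z)^2$. Comparing monotone sums with (\ref{integrals}) gives $\sum z_k^2\asymp S\asymp Na^{-2}$ and $|S'|\le CS/a$. It also gives
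\begin{equation}\label{riemann}
\bar z(a_0)=\frac{1+O(N_0^{-1})}{2\sinh\phi},\qquad S(a_0)=\frac{he^{-\phi}}{4\sinh^3\phi}\big(1+O(N_0^{-1})\big),
\end{equation}
where $N_0=N(a_0)\asymp h\phi\ge c\ell^4$. Define
\begin{gather*}
M_1=\sum(\chi_k-1)(z_k-\bar z),\qquad M_2=\sum(\chi_k-1)z_k(z_k-\bar z),\\
M_3=\sum(\chi_k-1)z_k .
\end{gather*}
For fixed $a$, the likelihood is maximized at $v=h^{-1}\sum Y_k^2z_k$. Since $(a_0+d_k)z_k=1+(a_0-a)z_k$, the derivative of the profile likelihood has the sign of
\begin{equation}\label{score}
v_0^{-1}\sum Y_k^2z_k(z_k-\bar z)=M_1(a)+(a_0-a)\big(S(a)+M_2(a)\big).
\end{equation}
Let $D(a)$ be any of $aM_1$, $a^2M_1'$, $a^2M_2$, $aM_3$, divided by $N(a)^{1/2}$. Because $az_k\le1$, both $D(a)$ and $aD'(a)$ have the form $\sum b_k(\chi_k-1)$ with $|b|\le C$. The range of $a$ has measure $O(\log n)$ for $da/a$. Integrating $D'$ gives $\|\sup_a|D(a)|\|_{L^m}\le Cm\log n$, so that $\sup_a|D(a)|=O_*(1)$.

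Thus, uniformly in $a$, we have $M_2/S=O_*(N^{-1/2})$ and $M_1/S=O_*(aN^{-1/2})$. It follows that w.o.p.\ (\ref{score}) has the sign of $a_0-a$ whenever $|a-a_0|>a\ell^{-1/4}$. Every maximizer $\widehat a$ is then interior, is a zero of (\ref{score}), and satisfies $\widehat a-a_0=O_*(a_0N_0^{-1/2})$.

\smallskip
\emph{Step 3: expansion.} The bounds of Step 2 give
\[
M_1(\widehat a)=M_1(a_0)+O_*(a_0^{-1}),\qquad S(\widehat a)+M_2(\widehat a)=S(a_0)\big(1+O_*(N_0^{-1/2})\big).
\]
Hence $\widehat a-a_0=M_1(a_0)/S(a_0)+O_*(a_0/N_0)$. By (\ref{meanchi}), $\E M_1(a_0)=O(a_0^{-1})$. As $da/d\phi=2\sinh\phi$ and $\phi/N_0\asymp h^{-1}$, the expansion of $\widehat\phi$ holds with
\[
Z:=\frac{M_1(a_0)-\E M_1(a_0)}{2S(a_0)\sinh\phi}=O_*(\phi N_0^{-1/2}).
\]
Next, with $\bar\chi=h^{-1}\sum\chi_k$ and $Z':=\bar\chi-\E\bar\chi$,
\[
\frac{\widehat v}{v_0}=\bar\chi+(a_0-\widehat a)\Big(\bar z(\widehat a)+\frac{M_3(\widehat a)}h\Big)=1+Z'-Z+O_*(h^{-1}).
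\]
Here we used (\ref{meanchi}) and the fact that the large bracket equals $(1+O_*(N_0^{-1/2}))/(2\sinh\phi)$. Since $Z$ and $Z'$ are $O_*(h^{-1/2})$, taking logarithms gives the expansion of $\widehat g$. The variances follow from (\ref{varchi}) and (\ref{riemann}). The covariance follows by polarization, because the coefficient vectors of $Z$ and $Z'$ are orthogonal.
\end{proof}

\begin{lemma}[Time of the crossing]\label{lemtau}
There is a centered variable $Y$, depending only on the $\xi_i$ with $|t_i-\tau|\ge r_0/2$, such that w.o.p.
\[
|\widetilde\tau-\tau|\le C\ell^3\delta,\qquad|\widehat\gamma-\gamma|\le n^{-\alpha},\qquad\big|(\gamma n)^{1/2}(\widehat\tau-\tau)-Y\big|\le C/\Lambda .
\]
Moreover $\var Y=\Lambda^{-1}+O(\Lambda^{-2})$, and $\PP(|Y|>\eta-C'/\Lambda)=o(\eta)$ for every fixed $C'$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemblock}, w.o.p.\ $\widehat\phi_j/\phi_j\in[1/2,2]$ on all regular blocks. Some regular block has $|u_j-\tau|\le2\ell^3\delta$. The block defining $\widetilde\tau$ is therefore either not regular or has $\phi_j\le8L\ell^3\delta$. This proves the first bound. For the second, Lemma \ref{lemblock} and a Taylor expansion of $F$ at $\tau$ give
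\[
\widehat\gamma-\gamma=O_*\big(n^{-1/8}+n^{-(\sigma-1)/4}+\ell^3n^{-1/4}\big).
\]

A change of variables in (\ref{W}) gives $W(x)=(\Lambda|x|)^{-1}\int_{|x|/r}^{|x|/r_0}\KK$. Thus $W$ is supported in $\{r_0\le|x|\le2r\}$, equals $(2\Lambda|x|)^{-1}$ when $2r_0\le|x|\le r$, and satisfies $|W(x)|+|xW'(x)|\le C(\Lambda|x|)^{-1}$. In particular $\Delta\sum_j|W(u_j-\widetilde\tau)|\le C$.

W.o.p., the blocks entering (\ref{tauhat}) are regular and satisfy $\sign(u_j-\widetilde\tau)=\sign(u_j-\tau)$. Therefore
\begin{equation}\label{taudec}
\widehat\gamma(\widetilde\tau-\widehat\tau)=\Delta\sum_jW(u_j-\widetilde\tau)F(u_j)+A(\widetilde\tau)+O_*(\delta/\ell),
\end{equation}
where $A(t):=\Delta\sum_jW(u_j-t)\sign(u_j-\tau)Z_j$.

We treat the first term. Let $|t-\tau|\le C\ell^3\delta$, and let $P$ be the Taylor polynomial of $F$ at $t$ of degree $k_s$. For $\varrho\in[r_0,r]$, the compactly supported function $x\mapsto\KK(x)P(t+\varrho x)$ has integral $F(t)$. Its second derivative is $O(\varrho)$, since $|F(t)|\le\varrho$. By the trapezoidal rule,
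\[
\frac\Delta\varrho\sum_j\KK\Big(\frac{u_j-t}\varrho\Big)F(u_j)=F(t)+O(\varrho^s+\Delta^2/\varrho).
\]
Integrate against $d\varrho/(\Lambda\varrho)$ and use $r^s=\delta$. The first term in (\ref{taudec}) is then
\[
F(\widetilde\tau)+O(\delta/\Lambda)=\widehat\gamma(\widetilde\tau-\tau)+O(\delta/\Lambda)\qquad\text{w.o.p.}
\]

For the same $t$, the bound on $W'$ and the independence of the blocks give
\[
\var\big(A(t)-A(\tau)\big)\le C\frac{\Delta^2}h\sum_{|u_j-\tau|\ge r_0/2}\frac{\ell^6\delta^2}{|u_j-\tau|^3}\le C\delta^2\ell^{-2}.
\]
As $\widetilde\tau$ takes at most $n$ values, $A(\widetilde\tau)=A(\tau)+O_*(\delta/\ell)$. We set $Y:=-(n/\gamma)^{1/2}A(\tau)$. On the blocks involved, $e^{2\phi_j}-1=2\gamma|u_j-\tau|(1+O(r^{\sigma-1}))$, so
\[
\var Y=2\big(1+o(\Lambda^{-1})\big)\,\Delta\sum_jW(u_j-\tau)^2|u_j-\tau|=\Lambda^{-1}+O(\Lambda^{-2}).
\]
The third bound now follows from (\ref{taudec}).

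Each block contributes to $Y$ an independent centered Gaussian quadratic form with variance at most $C\Delta/r_0\le C\ell^{-3}$. Hence $Y=\sum_k\mu_k(\zeta_k^2-1)$, with independent standard normal $\zeta_k$ and $\max|\mu_k|\le C\ell^{-3/2}$. For $|x|<1/2$ we have $\log\E e^{x(\zeta_k^2-1)}\le x^2/(1-2|x|)$. Consequently
\[
\log\E e^{\pm\eta\Lambda Y}\le\tfrac12\eta^2\Lambda\big(1+O(\Lambda^{-1})\big).
\]
Markov's inequality gives $\PP(|Y|>\eta-C'/\Lambda)=O(e^{-\eta^2\Lambda/2})=O(\Lambda^{-1/2})=o(\eta)$.
\end{proof}

For the next lemma, let $\mu:=(\gamma/n)^{1/2}$ and $x_i:=(\gamma n)^{1/2}(t_i-\tau)$, so that $x_{i+1}-x_i=\mu$. Define
\begin{gather*}
\widetilde G(y,\gamma'):=-e^{-g(\tau)/2}\mu^{-1/2}\,G\big(\tau+y(\gamma n)^{-1/2},\gamma'\big),\\
\Xi(y):=\mu^{1/2}\sum_{|x_i|\le\ell}\xi_i\,(\omega x_i-x_i+y)\,e^{-(x_i-y)^2/2}.
\end{gather*}
The process $\Xi$ is independent of $Y$. Each of its derivatives has bounded variance on $[-1,1]$. By the fundamental theorem of calculus, the supremum of each derivative over $[-1,1]$ has $L^m$ norm $O(m)$.

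\begin{lemma}[The sliding window]\label{lemwindow}
Uniformly in $|y|\le1$ and $|\gamma'-\gamma|\le n^{-\alpha}$, the difference $\widetilde G(y,\gamma')-\Xi(y)$ and its derivative in $y$ are $O_*(n^{-\alpha})$.
\end{lemma}

\begin{proof}
Let $\psi$ be a function which, together with its first two derivatives, is bounded by $Ce^{-x^2/3}$. In $\sum_i\psi(x_i)X_i$, the coefficients of $\xi_0$ and $\xi_n$ are exponentially small. For $1\le i<n$, the coefficient of $\xi_i$ is
\[
\psi(x_i)p_i-\psi(x_{i+1})q_{i+1}=-e^{g(\tau)/2}\mu\big(\omega x_i\psi(x_i)+\psi'(x_i)\big)+O\big(\mu^\sigma e^{-x_i^2/4}\big).
\]
Indeed, $q_i-p_i=e^{g(\tau)/2}\omega\mu x_i+O(|\mu x_i|^\sigma)$, $q_i=e^{g(\tau)/2}+O(\mu|x_i|)$ and $q_{i+1}-q_i=O(\mu^2)$.

Apply this to $\psi(x)=\exp(-\gamma'(x-y)^2/(2\gamma))$ and to its derivative in $y$. Replacing $\gamma'$ by $\gamma$ in the leading term changes it by $O(\mu n^{-\alpha}e^{-x_i^2/4})$. The terms with $|x_i|>\ell$ are smaller than any power of $n^{-1}$. Both differences in the statement are thus centered Gaussian with standard deviation $O(n^{-\alpha})$. They are Lipschitz in $(y,\gamma')$ with constant at most $n^C\max_i|\xi_i|$, so a grid of polynomial size gives the uniformity.
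\end{proof}

\subsubsection*{We bound the probability of a wrong direction}
By Lemma \ref{lemtau}, in the variable $y$ the endpoints of the search interval are w.o.p.\ within $C/\Lambda$ of $Y-\eta$ and $Y+\eta$.

\smallskip
Suppose that $\omega=1$. Then $\Xi(0)=0$, and $\Xi'(0)$ is Gaussian with variance tending to $\sqrt\pi$. With $y_n=n^{-\alpha/2}$, Lemma \ref{lemwindow} gives
\[
\widetilde G(\pm y_n,\widehat\gamma)=\pm y_n\Xi'(0)+O_*(n^{-\alpha}).
\]
Since $\PP(|\Xi'(0)|\le n^{-\alpha/4})=O(n^{-\alpha/4})$, there is a zero in $[-y_n,y_n]$ with probability $1-o(\eta)$. It lies in the search interval unless $|Y|>\eta-C/\Lambda$. Hence $\PP(\widehat\omega_n\neq1)=o(\eta)$.

\smallskip
Suppose that $\omega=-1$. Then $\Xi(0)$ and $\Xi'(0)$ correspond to the weight functions $-2xe^{-x^2/2}$ and $(1-2x^2)e^{-x^2/2}$. These are orthogonal in $L^2(\R)$, and both have squared norm $\varsigma^2:=2\sqrt\pi$. The covariance matrix of $(\Xi(0),\Xi'(0))$ therefore tends to $\varsigma^2$ times the identity.

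Outside an event of probability $o(\eta)$, we have $|Y|\le\eta$ and $\sup_{|y|\le1}|\Xi''|\le\eta^{-1/2}$. A zero in the search interval then forces, by Lemma \ref{lemwindow} and Taylor's formula,
\[
|\Xi(0)+Y\Xi'(0)|\le(\eta+C/\Lambda)|\Xi'(0)|+C\eta^{3/2}.
\]
Given $Y$ and $\Xi'(0)$, the density of $\Xi(0)$ is at most $(1+o(1))/(\varsigma\sqrt{2\pi})$. Also $\E|\Xi'(0)|\to\varsigma\sqrt{2/\pi}$. Thus
\[
\PP(\widehat\omega_n\ne-1)\le\frac{2\eta\,\varsigma\sqrt{2/\pi}}{\varsigma\sqrt{2\pi}}+o(\eta)=(1+o(1))\rho_n .
\]

\subsubsection*{We show the central limit theorem}
On a regular block, with $(\beta,\kappa)=\theta^*_{u_j}$, define
\[
E_j:=(-\beta Z_j,\ \kappa Z_j')\ \text{ if }\beta<1,\qquad E_j:=\big(\beta Z_j,\ \kappa(Z_j'-2Z_j)\big)\ \text{ if }\beta>1 .
\]
By Lemma \ref{lemblock}, $h\var E_j=V_{\theta^*_{u_j}}+o(1)$.

We work on $\{\widehat\omega_n=\omega\}$. On blocks with $|u_j-\widetilde\tau|\ge r_0$ the branch is w.o.p.\ correct, so $\widehat\Theta_{j,n}-\theta^*_{u_j}=E_j+O_*(h^{-1})$. The other blocks have total weight $O(r_0)$. On them, $\widehat\Theta_{j,n}-\theta^*_{u_j}$ and, where it is defined, $E_j$ are $O_*(n^{-1/4})$. Finally, the midpoint rule gives $\sum_j\Delta_j\theta^*_{u_j}-\Theta=O(\Delta^\sigma)$. Hence, on $\{\widehat\omega_n=\omega\}$,
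\[
n^{1/2}(\widehat\Theta_n-\Theta)=n^{1/2}\sum_{j\text{ regular}}\Delta_jE_j+O_*(\ell^{-1}).
\]
The main term is a sum of independent centered vectors. Its covariance matrix tends to $\int_0^1V_{\theta_t^*}dt$, and the fourth moments of its terms sum to $O(\Delta)$. Lyapunov's theorem gives the limit law. By Chebyshev's inequality,
\[
\PP\big(|\widehat\Theta_n-\Theta|>n^{-1/2}\log n\big)\le\PP(\widehat\omega_n\ne\omega)+C(\log n)^{-2}\le(1+o(1))\rho_n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thlower} (Exact minimax error probability)}
The upper bounds in (i) are in Theorem \ref{thclt}. We prove the lower bounds for all $s\ge1$. Let
\[
\Lambda_0:=\log(r/\delta)=\frac{s-1}{2s}\log n .
\]

\subsubsection*{We construct the hypotheses}
Let $\tau_0=1/3$ and $x_i=(t_i-\tau_0)/\delta$. Fix an even smooth function $b$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. The outward paths are
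\[
f^y(t):=t-\tau_0-y\delta\,b\big((t-\tau_0)/r\big),\qquad g=0 .
\]
Since $r^s=\delta\le r$, the perturbation has Lipschitz and H\"older norms $O(|y|)$. For $|y|$ below a small constant these paths belong to $\CC(s,L)$, with $\omega=1$ and $\tau=\tau_0+y\delta$.

We use a single inward path, $f=-f^0$ and $g=1/n$. Its covariance matrix has the same off-diagonal entries $-e^{1/(2n)}$ as that of the outward path with $y=0$. The difference between the two matrices is
\[
J:=\diag\big(2(e^{1/n}-1)\cosh(\delta x_i)\big),\qquad 2\delta^2I\preceq J\preceq3\delta^2I .
\]

The first coordinate of $\Theta$ is $e^{2/3}-e^{-1/3}+o(1)$ for the outward paths and $e^{1/3}-e^{-2/3}$ for the inward one. These differ by more than $0.3$. An estimator of $\Theta$ with error at most $1/10$ thus determines $\omega$, and it suffices to bound the errors of tests from below.

Under $f^y$, write $X$ as $A_y(\xi_1,\dots,\xi_{n-1})^\top$ plus the contribution of $\xi_0$ and $\xi_n$. The latter does not depend on $y$. Let
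\[
C_y:=A_yA_y^\top,\qquad\Sigma:=C_0+J .
\]
The observed laws arise from $\mathcal N(0,C_y)$ and $\mathcal N(0,\Sigma)$ by adding the same independent noise. Any test therefore induces a randomized test between these simpler laws with the same error probabilities.

Column $i$ of $A_y$ has $p_i$ in row $i$ and $-q_{i+1}$ in row $i+1$. Thus $C_y$ has rank $n-1$. Its kernel is spanned by the solution of $\psi_y(i+1)q_{i+1}=\psi_y(i)p_i$, which is
\begin{equation}\label{null}
\psi_y(i)=\exp(-x_i^2/2+ym_i).
\end{equation}
Here $m_{i+1}-m_i=\delta(b_i+b_{i+1})/2$ with $b_i=b((t_i-\tau_0)/r)$, and we normalize so that $m_i=x_i$ when $|t_i-\tau_0|\le r/2$. Note that $|m_i|\le|x_i|$.

We now multiply the data by $\Sigma^{-1/2}$ and call the result $Z$. The inward law becomes $P=\mathcal N(0,I)$. The outward laws become $Q_y=\mathcal N(0,\Sigma^{-1/2}C_y\Sigma^{-1/2})$, and $Q_y$ is carried by the hyperplane orthogonal to
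\[
\mathbf n(y):=\Sigma^{1/2}\psi_y/|\Sigma^{1/2}\psi_y| .
\]
Let $P_y$ be the standard Gaussian law on this hyperplane. The laws $P$ and $Q_y$ are mutually singular, so we compare $Q_y$ with $P_y$.

\begin{lemma}[Likelihood ratio]\label{lemlr}
Let $\mathcal L_y=\log(dP_y/dQ_y)$. For $|y|$ below a small constant,
\begin{gather*}
0\le\E_{P_y}\mathcal L_y\le\tfrac12y^2\Lambda_0(1+C|y|)+C\big(1+|y|\Lambda_0^{1/2}\big),\\
\var_{P_y}\mathcal L_y\le C(1+y^2\Lambda_0).
\end{gather*}
\end{lemma}

\begin{proof}
With $w=e^{1/(2n)}$ we have
\begin{equation}\label{Sigmaform}
z^\top\Sigma z=w\sum_{i=2}^n(z_i-z_{i-1})^2+\sum_{i=1}^n\widetilde U_iz_i^2,
\end{equation}
where $\widetilde U_i=2w^2\cosh(\delta x_i)-2w$ for $1<i<n$, and $\widetilde U_i=e^{\delta|x_i|}+J_{ii}-w$ for $i=1,n$. We have $2\cosh x\ge2+x^2$ and $e^{|x|}\ge1+x^2$, as well as $\delta^2/2\le w-1\le\delta^2$. In all cases this gives $\widetilde U_i\ge\delta^2(1+x_i^2)$. Hence
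\begin{equation}\label{SigmaH}
\Sigma\succeq\HH_1 .
\end{equation}

Write $\Sigma^{-1/2}C_y\Sigma^{-1/2}=I+T_1-T_2$, with
\[
T_1=\Sigma^{-1/2}(C_y-C_0)\Sigma^{-1/2},\qquad T_2=\Sigma^{-1/2}J\Sigma^{-1/2}.
\]
By (\ref{normbound}), (\ref{SigmaH}) and Lemma \ref{lemtrace}(i), $\|T_2\|_F\le C$. The matrix $C_y-C_0$ is tridiagonal. Its off-diagonal entries are $O(|y|\delta^2)$, so they contribute $O(|y|)$ to $\|T_1\|_F$ in the same way. Its diagonal entries are $2\cosh(\delta x_i-y\delta b_i)-2\cosh(\delta x_i)$. They satisfy the hypothesis of Lemma \ref{lemtrace}(ii) with $r'=r$, and they are $O(|y|\delta^2(1+x_i^2))$. Therefore
\begin{equation}\label{T1}
\|T_1\|_F\le|y|\big((2\Lambda_0)^{1/2}+C\big),\qquad\|T_1\|\le C|y| .
\end{equation}

We also need a spectral gap. The tridiagonal matrix $A_0^\top A_0$ has off-diagonal entries $-1$ and diagonal entries $e^{-\delta x_i}+e^{\delta x_{i+1}}\ge2w\ge2+\delta^2$. All nonzero eigenvalues of $C_0$ are thus at least $\delta^2$. For $z$ orthogonal to $\psi_0$, it follows that $z^\top C_0z\ge\frac13z^\top Jz$, and so $z^\top C_0z\ge\frac14z^\top\Sigma z$. By the min--max principle, the second smallest eigenvalue of $I-T_2$ is at least $1/4$. With (\ref{T1}), the nonzero eigenvalues $\nu_1,\dots,\nu_{n-1}$ of $I+T_1-T_2$ lie in $[1/5,2]$ for small $|y|$.

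In an eigenbasis,
\[
\mathcal L_y=\tfrac12\sum_k\big(\log\nu_k+(\nu_k^{-1}-1)\zeta_k^2\big),
\]
where the $\zeta_k$ are independent standard normal under $P_y$. On $[1/5,2]$ we have $0\le\log\nu+\nu^{-1}-1\le\frac12(\nu-1)^2+C|\nu-1|^3$. The triangle inequality for the Schatten norms of orders $2$ and $3$ gives
\begin{gather*}
\sum(\nu_k-1)^2\le\big(|y|(2\Lambda_0)^{1/2}+C\big)^2,\\
\sum|\nu_k-1|^3\le4\|T_1\|\,\|T_1\|_F^2+4\|T_2\|_F^3\le C(1+|y|^3\Lambda_0).
\end{gather*}
Both claims follow.
\end{proof}

\begin{lemma}[The region swept by the hyperplanes]\label{lemsweep}
For $0<a\le1$, let $\Omega_a$ be the event that $\langle\mathbf n(y),Z\rangle=0$ for some $|y|\le a$.

(i) We have $P(\Omega_a)\ge2av_n/\pi-Ca^2$, where $v_n:=|\mathbf n'(0)|$ tends to $1$ if $s>1$, and to a positive limit if $s=1$.

(ii) For every Borel function $\Phi:\R^n\to[0,1]$,
\[
\E_P\big[\Phi\mathbf 1_{\Omega_a}\big]\le Ca\sup_{|y|\le a}\big(\E_{P_y}\Phi\big)^{1/2}.
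\]
\end{lemma}

\begin{proof}
By (\ref{null}), for $k\le2$ and $|y|\le1$, the entries of $\partial_y^k\psi_y$ are $O(e^{-x_i^2/4})$, and so are their successive differences divided by $\delta$. In (\ref{Sigmaform}), the ratio $\widetilde U_i/(\delta^2(1+x_i^2))$ lies in $[1,C]$ and tends to $1$ uniformly for bounded $x_i$. Thus $\delta^{-1/2}|\Sigma^{1/2}\partial_y^k\psi_y|$ is bounded above, and it is bounded below when $k=0$. Hence $|\mathbf n'|+|\mathbf n''|\le C$ on $[-1,1]$.

By dominated convergence, the Gram matrix of $\psi_0$ and $\partial_y\psi_y|_{y=0}$ for the form $\delta^{-1}\Sigma$ tends to that of $e^{-x^2/2}$ and $m(x)e^{-x^2/2}$ for the form $\int(z'^2+(1+x^2)z^2)dx$. Here $m(x)=x$ if $s>1$, and $m(x)=\int_0^xb$ if $s=1$. The two functions are nonzero, and they are orthogonal by parity. When $m(x)=x$, their squared norms are
\[
\int(1+2x^2)e^{-x^2}dx=2\sqrt\pi,\qquad\int(1-x^2+2x^4)e^{-x^2}dx=2\sqrt\pi .
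\]
This proves the claims about $v_n$.

The event $\Omega_a$ occurs whenever $\langle\mathbf n(-a),Z\rangle$ and $\langle\mathbf n(a),Z\rangle$ have opposite signs. Under $P$, this has probability equal to the angle between the two vectors divided by $\pi$. The angle is at least $|\mathbf n(a)-\mathbf n(-a)|\ge2av_n-Ca^2$, which proves (i).

For (ii), choose a smooth orthonormal basis $\mathbf e_1(y),\dots,\mathbf e_{n-1}(y)$ of $\mathbf n(y)^\perp$. The map $(y,\zeta)\mapsto z=\sum_k\zeta_k\mathbf e_k(y)$ sends $[-a,a]\times\R^{n-1}$ onto $\Omega_a$. Its Jacobian has absolute value $|\langle\mathbf n(y),\partial_yz\rangle|=|\langle\mathbf n'(y),z\rangle|$. The area formula gives
\[
\E_P\big[\Phi\mathbf 1_{\Omega_a}\big]\le\frac1{\sqrt{2\pi}}\int_{-a}^a\E_{P_y}\big[\Phi(Z)\,|\langle\mathbf n'(y),Z\rangle|\big]\,dy,
\]
and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection*{We bound the errors of any test}
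Let $\Phi(Z)$ be the probability that a test declares the crossing inward. Its errors are $\E_{Q_y}\Phi$ and $\E_P(1-\Phi)$. For every real $M$ and every $0<a\le1$,
\begin{gather}
\E_{P_y}\Phi\le e^M\E_{Q_y}\Phi+P_y(\mathcal L_y>M),\label{change}\\
\E_P(1-\Phi)\ge P(\Omega_a)-\E_P\big[\Phi\mathbf 1_{\Omega_a}\big].\label{inward}
\end{gather}

Let $s>1$ and $\eta_0:=(\log\Lambda_0/\Lambda_0)^{1/2}$, so that $2\eta_0/\pi\sim\rho_n$. Fix $\epsilon\in(0,1)$ and take
\[
a=(1-\epsilon)\eta_0,\qquad M=\tfrac12(1-\epsilon)\log\Lambda_0 .
\]
We may assume that $\E_{Q_y}\Phi\le\eta_0$ for all $|y|\le a$, since otherwise the largest error already exceeds $2\eta_0/\pi$. By Lemma \ref{lemlr}, uniformly in $|y|\le a$, the mean of $\mathcal L_y$ under $P_y$ is at most $\frac12(1-\epsilon)^2\log\Lambda_0+O((\log\Lambda_0)^{1/2})$, and its variance is $O(\log\Lambda_0)$. Chebyshev's inequality gives $P_y(\mathcal L_y>M)\to0$. Also $e^M\eta_0\to0$. Hence (\ref{change}) yields $\sup_{|y|\le a}\E_{P_y}\Phi\to0$. By (\ref{inward}) and Lemma \ref{lemsweep},
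\[
\E_P(1-\Phi)\ge\frac{2a}\pi-o(a)=(1-\epsilon+o(1))\rho_n .
\]
As $\epsilon$ is arbitrary, (i) follows.

\smallskip
Let $s=1$, so that $\Lambda_0=0$. By Lemma \ref{lemsweep}(i), we can fix a small $a$ with $\liminf P(\Omega_a)>0$. By Lemma \ref{lemlr}, $\mathcal L_y$ has bounded mean and variance under $P_y$. Suppose that the largest error tends to $0$ along a subsequence. Letting $n\to\infty$ and then $M\to\infty$ in (\ref{change}) gives $\sup_{|y|\le a}\E_{P_y}\Phi\to0$. Then (\ref{inward}) and Lemma \ref{lemsweep}(ii) keep $\E_P(1-\Phi)$ away from $0$, a contradiction. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thex} (Exponential rate)}
Both families lie in $\CC(2,2)$, with $\tau=\vartheta$, $\gamma=1$ and $g=0$. Let $\widehat\tau$ be the estimator (\ref{tauhat}) for $s=L=2$. By Lemma \ref{lemtau}, $\widehat\tau-\vartheta=O_p((n\log n)^{-1/2})$ in both families.

\smallskip
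\emph{Outward family, upper bound.} Let $\widehat\vartheta_n$ be the zero of $G(\cdot,1)$ in $[0,1]$ nearest to $\widehat\tau$, or $\widehat\tau$ if there is none. By (\ref{null}) with $y=0$ and $\tau_0=\vartheta$, only $\xi_0$ and $\xi_n$ appear in $G(\vartheta,1)$. Hence
\[
\widetilde G(0,1)=O_p\big(n^{1/4}e^{-nd^2/2}\big).
\]
By Lemma \ref{lemwindow}, $\partial_y\widetilde G(y,1)=\Xi'(0)+o_p(1)$ uniformly in $|y|\le3\eta$, and $1/\Xi'(0)=O_p(1)$. With probability tending to one, $\widetilde G(\cdot,1)$ therefore has exactly one zero $y_*$ in $[-3\eta,3\eta]$, and $y_*=O_p(n^{1/4}e^{-nd^2/2})$. Since also $|\widehat\tau-\vartheta|\le\eta\delta$ with probability tending to one, this zero is the one selected. Thus $\widehat\vartheta_n-\vartheta=\delta y_*=O_p(e^{-nd^2/2})$.

\smallskip
\emph{Outward family, lower bound.} Write $X=D_\vartheta(\xi_0,\dots,\xi_n)^\top$ and $\Gamma_\vartheta=D_\vartheta D_\vartheta^\top$. Solving (\ref{modelX}) forward from $\xi_0=0$ gives a right inverse of $D_\vartheta$. Its nonzero entries are bounded multiples of products of consecutive $\beta_{t_i}$, so they are at most $Ce^{n(1-\vartheta)^2/2}$. Solving backward from $\xi_n=0$ gives a right inverse with entries at most $Ce^{n\vartheta^2/2}$ in absolute value. Hence $\|\Gamma_\vartheta^{-1/2}\|\le Cne^{nd^2/2}$, and
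\[
\big\|\Gamma_\vartheta^{-1/2}(D_{\vartheta_n}-D_\vartheta)\big\|_F\le Cn^{3/2}e^{nd^2/2}|\vartheta_n-\vartheta|\le Cn^{-1/2}.
\]
As $\Gamma_\vartheta^{-1/2}D_\vartheta$ has orthonormal rows, it follows that $\|\Gamma_{\vartheta_n}-\Gamma_\vartheta\|_{\Gamma_\vartheta}\le Cn^{-1/2}\to0$.

\smallskip
\emph{Inward family.} The estimator $\widehat\tau$ has the stated rate. For the lower bound, let $\Gamma_\vartheta$ now denote the inward covariance matrix. The proof of (\ref{SigmaH}) applies with $\tau_0=\vartheta$, and gives $e^{1/n}\Gamma_\vartheta\succeq\Sigma\succeq\HH_1$. Let $y=(\vartheta_n-\vartheta)/\delta$ and $x_i=(t_i-\vartheta)/\delta$. The matrix $\Gamma_{\vartheta_n}-\Gamma_\vartheta$ is diagonal, with entries $2\cosh(\delta x_i-\delta y)-2\cosh(\delta x_i)$. Lemma \ref{lemtrace}(ii) with $r'=1$ yields
\[
\|\Gamma_{\vartheta_n}-\Gamma_\vartheta\|_{\Gamma_\vartheta}^2\le Cy^2\log n\to0 ,
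\]
which completes the proof. \qed

\end{document}
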